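# Self-Limiting Populations in Multi-Objective Models of Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective models allow simple evolutionary algorithms to approximate covering problems, at the price of maintaining a population of trade-offs. Runtime analyses usually charge the largest size that this population can have. We ask how large it is during a run, and show that it limits itself. Consider SETCOVER with $n$ sets, $m=\mathrm{poly}(n)$ elements, and positive integer costs that are at most polylogarithmic in $n$. From any initial point, the unmodified SEMO and global SEMO find an $(\ln m+1)$-approximation in $\tilde O(n^{3/2}k^{1/2})$ expected steps, where $k$ is the number of sets in an optimal cover. For $\ln^2 n\le k\le n/\ln^6 n$, an instance with costs $O(\log n)$ and a suitably chosen initial point shows that this bound is tight for both algorithms up to logarithmic factors. The exponent $3/2$ already occurs for VERTEXCOVER on a star with a random initial point. There, global SEMO needs $\Theta(n^{3/2})$ expected steps, whereas SEMO needs only $O(n\log n)$.

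## 1 Introduction

Treating a constraint as a second objective is one of the most successful ways to obtain approximation guarantees for randomized search heuristics. Friedrich et al. (2010) established this for covering problems. If the cost and the number of uncovered elements are minimized simultaneously, then SEMO and global SEMO find an $(\ln m+1)$-approximate set cover in $O(m^2n+mn(\log n+\log c_{\max}))$ expected steps. Here $n$ is the number of sets, $m$ the number of elements, and $c_{\max}$ the largest cost.

The same authors identified a price of this model. On the complete graph, the population of global SEMO grows to linear size, and a vertex cover is found a factor of $\Theta(n)$ later than by the (1+1) EA. Their upper bounds charge every instance for the largest possible population, including the complete bipartite graphs on which the model excels. The complete graph, however, has no small cover. This suggests the following question. *Can the population remain large when a small cover exists, and how much does it then slow down the search?*

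Later analyses of these algorithms on covering and submodular problems also multiply a waiting time by a fixed bound on the population size (Friedrich and Neumann, 2015; Qian et al., 2015; Zhang et al., 2022). For submodular maximization, Crawford (2021) made the waiting time nearly linear. Carried over to covering with unit costs, her argument gives $\tilde O(n\min\{n,m\})$ steps, where $\tilde O$ hides polylogarithmic factors. This is quadratic whenever $m\ge n$, however small the optimum is. Other speedups change the algorithm, by limiting the population or by biasing the choice of parents (Crawford, 2019, 2021; Neumann and Witt, 2023). The population dynamics themselves have mainly been studied on benchmark functions. Doerr et al. (2025) prove that the population quickly reaches linear size on several classical benchmarks, and Opris (2026) constructs one on which a temporarily small population is an advantage.

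We bound the population on every SETCOVER instance with positive integer costs. A large population must contain many individuals of similar quality, and adding a set of an optimal cover to one of them then makes many others obsolete. This gives a bound on the square of the population size, integrated over the whole run (Theorem 3). For unit costs and polynomial $m$, it follows that both algorithms reach the ratio $\ln m+1$ in
$$O\big(n^{3/2}\,\mathrm{OPT}^{1/2}\log^{3/2}n+n\,\mathrm{OPT}\log^3 n\big)$$
expected steps (Theorem 4). To our knowledge, this is the first general bound for the unmodified algorithms that is subquadratic whenever the optimum is small.

The square root is not an artifact of the proof. Global SEMO needs $\Theta(n^{3/2})$ expected steps on a star, which is polynomially more than SEMO needs (Theorems 1 and 2). With costs $O(\log n)$ and a worst-case initial point, both algorithms can need $\Omega(n^{3/2}k^{1/2}/\log^3n)$ steps, for every number $k$ of optimal sets between $\ln^2n$ and $n/\ln^6n$ (Theorem 5).

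Section 2 describes the algorithms and a convenient time scale. Section 3 treats VERTEXCOVER on stars and develops the tools for lower bounds. Section 4 contains the general results for SETCOVER, and Section 5 discusses what remains open.

## 2 Algorithms

An instance of SETCOVER consists of $m\ge2$ elements and $n$ sets that together cover them. The sets have positive integer costs $c_1,\dots,c_n$. A point $x\in\{0,1\}^n$ selects sets of total cost $p(x)$ and leaves $u(x)$ elements uncovered. It is a *cover* if $u(x)=0$, and OPT is the least cost of a cover. VERTEXCOVER is the case in which the elements are the edges of a graph and each vertex is a set of cost 1.

A point $y$ *weakly dominates* $x$ if $p(y)\le p(x)$ and $u(y)\le u(x)$. It *dominates* $x$ if, in addition, one inequality is strict. We study the algorithms of Laumanns et al. (2004) and Giel (2003) in the form used by Friedrich et al. (2010).

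ALGORITHM 1: *SEMO and global SEMO*

1. *Set $P=\{x_0\}$ for an initial point $x_0$.*
2. *Repeat the following step.*
   - *Draw a parent uniformly from $P$ and mutate it into an offspring $y$. SEMO flips one uniformly chosen bit. Global SEMO flips each bit independently with probability $1/n$.*
   - *Unless a member of $P$ dominates $y$, remove all members that $y$ weakly dominates and insert $y$.*

The members of $P$ are called *individuals*, and $N=|P|$. The initial point and all offspring are said to be *generated*. We use three elementary properties.

- **(P1)** If the individuals are sorted by cost, their costs strictly increase and their $u$-values strictly decrease.
- **(P2)** Every point generated so far is weakly dominated by an individual.
- **(P3)** A mutation flips a prescribed bit and no other with probability at least $1/(en)$. For $\lambda\ge1$, the number $X$ of flipped bits satisfies $E[\lambda^X]\le e^{\lambda-1}$ and $E[\lambda^X\mathbf 1\{\text{bit } i\text{ flips}\}]\le \lambda e^{\lambda-1}/n$.

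We give each individual an independent Poisson clock of rate 1 and use it as a parent whenever its clock rings. The resulting sequence of steps is exactly that of Algorithm 1. From now on, *time* refers to these clocks and *steps* refers to the algorithm. For every stopping time $\tau$,
$$E[\text{number of steps up to time }\tau]=E\int_0^\tau N_t\,dt. \tag{1}$$
This change of scale serves the same purpose as the dummy individuals of Doerr et al. (2025).

The *drift* of a quantity $Y$ is its expected rate of change. It is the sum, over all individuals, of the expected change of $Y$ when that individual is the parent, plus the derivative of $Y$ between steps. By Dynkin's formula, the expected change of $Y$ up to a bounded stopping time is the expected integral of its drift. Bounds for unbounded stopping times follow by taking limits. In particular, a nonnegative $Y$ with drift at most $cY$ satisfies $E[Y_t]\le e^{ct}Y_0$. A nonincreasing, nonnegative, integer-valued $Y$ with $Y_0\ge1$ and drift at most $-cY$, where $c>0$, reaches 0 in expected time at most $(1+\ln Y_0)/c$. The latter is the continuous form of multiplicative drift (Doerr et al., 2012).

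## 3 The VertexCover Problem

The star with $n$ vertices is the most unbalanced complete bipartite graph. Its center alone is a minimum vertex cover. Two points without the center are incomparable whenever their sizes differ, so populations of linear size exist. We first show that they do not determine the runtime.

THEOREM 1: *On the star, from any initial point, global SEMO finds the minimum vertex cover in $O(n^{3/2})$ expected steps, and SEMO finds it in $O(n\log n)$ expected steps.*

PROOF: An individual of size at most $n-3$ appears in expected time $O(1)$, hence in $O(n)$ expected steps. From then on, such individuals make up at least a quarter of the population. Until there is a cover of size at most $n-2$, none of them contains the center, and adding the center to any of them gives such a cover. This takes $O(n)$ further steps in expectation.

Afterward, $P$ always contains exactly one cover. It includes the center, and its size $r$ never increases. The other $N-1$ individuals omit the center and have distinct sizes below $r$. We restart the clock and let $\tau$ be the time at which $r=1$.

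Consider global SEMO. Adding the center to the $j$th largest of the other individuals lowers $r$ by at least $j-1$. Removing a leaf from the cover lowers $r$ by 1. For $r\ge2$, the drift of $r$ is therefore at most
$$-\frac1{en}\left(\binom{N-1}{2}+r-1\right)\le-\frac{N^2+r}{8en}\le-\frac{N\sqrt r}{4en}.$$
By concavity, $\sqrt r$ has drift at most $-N/(8en)$. Hence $E\int_0^\tau N_t\,dt\le 8en^{3/2}$, and (1) gives the first claim.

For SEMO, the sizes of the individuals always form an interval of integers. Indeed, an offspring differs in size from its parent by 1. If accepted, it displaces at most the individual of its own size or, if it is a cover, all individuals of at least its size. We bound the drift of $\ln N$, which changes only in the following ways.

- If $N\ge2$, then $N$ grows by 1 when the smallest individual loses a leaf, which has rate at most $(r-1)/n$. It falls by 1 when the cover loses a leaf, which has rate $(r-1)/n$. By concavity, these events together contribute at most 0.
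- If $N=1$, removing the center contributes $(\ln2)/n$.
- For $1\le j<N$, adding the center to the $j$th smallest individual changes $N$ to $j+1$. Since $\ln(N/i)\ge1-i/N$, these events contribute at most $-(N-3)/(2n)$.

So $\ln N$ has drift at most $(5-N)/(2n)$, and $E\int_0^\tau N_t\,dt\le5E[\tau]+2n\ln n$. Multiplicative drift for $r-1$ gives $E[\tau]=O(n\log n)$. □

The difference between the two bounds is real. Under global mutation, the smallest individual can be overtaken by an offspring of the next larger one. The small end of the population therefore moves toward $0^n$ faster than the cover, which has no larger individuals to help it. The gap between them fills with individuals until one of these acquires the center.

THEOREM 2: *On the star, from a uniformly random initial point, global SEMO needs $\Omega(n^{3/2})$ expected steps to find a vertex cover with fewer than $n/16$ vertices.*

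We prepare the proof with two lemmas, stated generally enough to be reused in Section 4. Both use exponential sums of the kind familiar from branching random walks (Biggins, 1977).

LEMMA 1: *Fix $t_0\ge0$ and $w>0$. With probability at least $1-(m+1)e^{-2w}$, every point generated during $(t_0,t_0+w]$ descends from an individual present at time $t_0$ by mutations that flip fewer than $8w$ bits in total.*

PROOF: Give weight 1 to each individual present at time $t_0$. Give each later offspring the weight of its parent times $2^X$, where $X$ is the number of flipped bits. Let $Y$ be the sum of all weights assigned so far. Initially $Y\le m+1$, and by (P3) its drift is at most $eY$. If the claim fails, then $Y_{t_0+w}\ge2^{8w}$. Markov's inequality and $e-8\ln2<-2$ complete the proof. □

A *ballast instance* has two kinds of sets. The *ballast sets* are pairwise disjoint and have cost 1 or 2, and each has as many elements as its cost. The other $K$ sets are *keys*, and each key contains all elements of all ballast sets. The star is a ballast instance whose only key is the center.

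Let $b(x)$ be the cost of the ballast sets chosen by $x$. Call $x$ *keyed* if it contains a key and *plain* otherwise. For keyed $x$, the value $u(x)$ depends only on its keys. For plain $x$, we have $p(x)=b(x)$ and $u(x)=m-b(x)$. Together with (P2), this gives a further property.

- **(P4)** If a plain point of cost $z$ has been generated and all keyed individuals cost more than $z$, then $P$ contains a plain individual of cost $z$.

Call $x_0$ *balanced* if it is plain, chooses at least $n/8$ ballast sets of cost 1, and omits at least $n/8$ of them. For SEMO, we also require it to choose at least $n/8$ ballast sets of cost 2. Put
$$\alpha=1/2000,\qquad\gamma=\alpha^2/20,\qquad\varepsilon=\gamma/8.$$
Let $n$ be large, and consider a plain point within Hamming distance $\varepsilon n$ of a balanced $x_0$. For each of the cost changes $+1$, $-1$ and $-2$, it produces a plain offspring with that change with probability at least $\alpha$. For the change $-2$, SEMO removes one set of cost 2, and global SEMO removes two sets of cost 1.

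Let $\ell$ be the least cost of a plain point generated so far. Let $\sigma$ be the first time at which $P$ contains either an individual at Hamming distance more than $\varepsilon n$ from $x_0$, or a keyed individual of cost at most $\ell+1$. Before $\sigma$, the cheapest individual is plain and has cost $\ell$. We call it the *leader*. Before $\sigma$, all individuals also cost at least $n/16$, so by (P2) no point of smaller cost is generated. If $m=O(n)$, Lemma 1 shows that the distance condition is triggered by time $\varepsilon n/8$ only with probability $e^{-\Omega(n)}$.

For a keyed individual $x$, consider the chain of mutations leading to $x$ from its most recent plain ancestor. The *age* $a(x)$ is the time since the first mutation of this chain. For $\theta>0$, define
$$Z=\sum_{x\in P\text{ keyed}}\exp\big(\theta(\ell-1-b(x)+\gamma a(x))\big).$$
The next lemma says that keyed individuals fall behind the leader at a linear rate.

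LEMMA 2: *There are absolute constants $\theta_0,\varphi\in(0,1)$ and $\beta>0$ with the following property. Consider either algorithm on a ballast instance with large $n$ and a balanced initial point. Let $0<\theta\le\theta_0$, $K\le\varphi\theta n$, and $T>0$. Then every stopping time $\tau\le\min\{\sigma,T\}$ satisfies*
$$E[Z_\tau]+\gamma\theta\,E\int_0^\tau Z_t\,dt\le\frac{\beta KT}{\theta n}.$$

PROOF: Let $I=1$ if a plain point of cost $\ell+1$ has been generated, and $I=0$ otherwise. If $I=1$ before time $\sigma$, then by (P4) there is a plain individual of that cost, which we call the *helper*. The quantity $\ell^*=\ell-\alpha I/4$ never increases. Define $Z^*\ge Z$ by replacing $\ell-1$ with $\ell^*$ in the definition of $Z$. Since $Z_0^*=0$, it suffices to show that before $\sigma$ the drift of $Z^*$ is at most $-\gamma\theta Z^*+\beta K/(\theta n)$. All implicit constants below are absolute.

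For a mutation of $x$ into $y$, put $D=\max\{b(x)-b(y),0\}$ if no key bit flips, and $D=0$ otherwise. Let $d(x)=E[D]$. If the same bits are flipped in two points, their values of $D$ differ by at most 4 for each flipped position at which the points disagree. Before $\sigma$, any two individuals $x,x'$ therefore satisfy
$$|d(x)-d(x')|\le8\varepsilon=\gamma. \tag{2}$$
Write $d_0$ for the $d$-value of the leader. There are four contributions to the drift.

*Plain parent, no key bit flips.* If $\ell^*$ falls by $\Delta\ge0$, then $Z^*$ is multiplied by at most $e^{-\theta\Delta}\le1$. We may thus ignore all parents except the leader and the helper. If $I=0$, the leader gives $E[\Delta]\ge d_0+\alpha^2/4$, because a cost change of $+1$ sets $I$ to 1. If $I=1$, the leader gives $E[\Delta]\ge d_0-\alpha/4$, and the helper gives $E[\Delta]\ge\alpha(1-\alpha/4)$ through a cost change of $-2$. In both cases the sum is at least $d_0+\alpha^2/4=d_0+5\gamma$. Since $\Delta\le2X+1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the contribution is at most
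$$\big(-\theta(d_0+5\gamma)+O(\theta^2)\big)Z^*.$$

*Keyed parent, no key bit flips.* The offspring has the same $u$-value and age as its parent. It is rejected if it costs more, and otherwise it replaces the parent. The parent's term is thus multiplied by $e^{\theta D}$, and no other term grows. By $D\le2X$, (P3) and (2), the contribution is at most $(\theta(d_0+\gamma)+O(\theta^2))Z^*$.

*Some key bit flips.* No existing term grows, and at most one term is added. For a keyed parent, the new term is at most $e^{2X}$ times the parent's term. For a plain parent of cost $\ell+j$, it is at most $e^{2X}e^{-\theta j}$, and there is at most one such parent for each $j\ge0$. By (P3), $E[e^{2X}\mathbf 1\{\text{some key bit flips}\}]=O(K/n)$. The contribution is at most $O(K/n)Z^*+O(K/(\theta n))$.

*Aging.* This contributes $\gamma\theta Z^*$.

Altogether, the drift is at most
$$\theta Z^*\Big(-3\gamma+O(\theta)+O\big(K/(\theta n)\big)\Big)+O\big(K/(\theta n)\big).$$
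For sufficiently small $\theta_0$ and $\varphi$, each of the two error terms in the bracket is at most $\gamma$. □

PROOF OF THEOREM 2: The initial point is balanced with probability $1/2-o(1)$, and we condition on such a point. Here $K=1$. Let $T=\delta n$ with $\delta=\min\{\varepsilon/8,\ \theta_0/(10e\beta)\}$.

First apply Lemma 2 with $\theta=\theta_0$. A keyed individual of cost at most $\ell+1$ forces $Z\ge1/e$. Markov's inequality and the bound on the distance condition give $\Pr[\sigma\le T]\le1/10+o(1)$.

Next apply it with $\theta=1/R$, where $R=\eta\sqrt n$ and $\eta^2=\gamma/(10e\beta)$. Let $r$ be the cost of the keyed individual, or $\infty$ if there is none. If $r\le\ell+R$, then again $Z\ge1/e$. Hence
$$\int_0^T\Pr[\sigma>t,\ r_t\le\ell_t+R]\,dt\le\frac{e\beta R^2T}{\gamma n}=\frac T{10}. \tag{3}$$

It remains to show that the gap contains many individuals. Put $w=R/8$ and fix $t\in[w,T]$. Before $\sigma$, decreases of $\ell$ occur at rate at least $\alpha$. By this fact and Lemma 1, outside an event of probability $o(1)$, the condition $\sigma>t$ implies that $\ell$ takes at least $\alpha w/2$ different values during $[t-w,t]$ and that $\ell_{t-w}\le\ell_t+R$. If also $r_t>\ell_t+R$, then by (P4) each of these values is the cost of an individual at time $t$. So
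$$\Pr[\sigma>t,\ N_t\ge\alpha w/2]\ge\tfrac9{10}-o(1)-\Pr[\sigma>t,\ r_t\le\ell_t+R],$$
uniformly in $t$. Integrating and using (3), we obtain
$$E\int_0^{\min\{\sigma,T\}}N_t\,dt\ge\left(\tfrac45-o(1)\right)T\cdot\frac{\alpha w}2=\Omega(n^{3/2}).$$
No point of size below $n/16$ is generated before $\sigma$, so (1) proves the theorem. □

## 4 The SetCover Problem

On the star, adding the center to one individual eliminates all larger individuals. We now show that the sets of an optimal cover have a similar effect on every instance.

Fix an optimal cover $C^*$ consisting of $k$ sets, and let $W=c_1+\dots+c_n$. Write $H_j$ for the $j$th harmonic number, with $H_0=0$. Let $g_i(x)$ be the number of elements that set $i$ covers and $x$ does not. As in the analysis of the greedy algorithm (Chvátal, 1979), for $u(x)>0$ we have
$$\sum_{i\in C^*}g_i(x)\ge u(x)\qquad\text{and}\qquad H_{u(x)}-H_{u(x)-g_i(x)}\ge\frac{g_i(x)}{u(x)}. \tag{4}$$

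THEOREM 3: *For every* SETCOVER *instance with positive integer costs and every initial point, SEMO and global SEMO satisfy*
$$E\int_0^\infty N_t^2\;\mathbf 1\{N_t\ge8H_m\mathrm{OPT}\}\,dt\le128e\,nkWH_m^2.$$

Our potential is the area not yet dominated by the population in the coordinates $(p,H_u)$. It is the complement of a hypervolume in the sense of Zitzler and Thiele (1999). The square-root scale that results was suggested by an analogy with Hammersley's process (Aldous and Diaconis, 1995), although we use no result about that process.

PROOF: For $z=1,\dots,W$, let $F(z)$ be the least value of $H_{u(x)}$ among individuals of cost at most $z$, or $H_m$ if there is none. By (P2), no $F(z)$ ever increases. The area $A=\sum_zF(z)$ lies in $[0,WH_m]$. It suffices to show that its drift is at most $-N^2/(128e\,nkH_m)$ whenever $N\ge8H_m\mathrm{OPT}$.

List the individuals as $x^1,\dots,x^N$ by increasing cost, and put $h_j=H_{u(x^j)}$. For $j<N$ and $i\in C^*$, let $\delta_{ij}$ be the decrease of $H_u$ when set $i$ is added to $x^j$. By (4), $\sum_{i\in C^*}\delta_{ij}\ge1$. Set
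$$J=\lfloor N/2\rfloor\ge\frac{3N}8,\qquad L=\left\lfloor\frac N{8kH_m}\right\rfloor\ge\frac N{16kH_m},$$
where the last inequality uses $k\le\mathrm{OPT}$. Note that $c_i+L\le N/4$ for all $i\in C^*$.

Let $j\le J$ and $i\in C^*$, and suppose that exactly bit $i$ of $x^j$ is flipped. If this adds the set, the offspring costs $p(x^j)+c_i$. The costs of the individuals are distinct integers, so this is at most $p(x^{j+d})$ for all $d\ge c_i$. By (P2), the value $F(p(x^{j+d}))$, which was $h_{j+d}$, is afterward at most $h_j-\delta_{ij}$. Hence $A$ falls by at least
$$\sum_{d=c_i}^{c_i+L-1}\big(\delta_{ij}-(h_j-h_{j+d})\big). \tag{5}$$
If $x^j$ already contains the set, then $\delta_{ij}=0$ and this bound holds trivially.

For fixed $d$, the sum $\sum_{j\le J}(h_j-h_{j+d})$ counts each difference of consecutive $h$-values at most $d$ times, so it is at most $dH_m$. The sum of (5) over $j\le J$ and $i\in C^*$ is therefore at least
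$$LJ-LH_m(\mathrm{OPT}+kL)\ge L\left(\frac{3N}8-\frac N8-\frac N8\right)\ge\frac{N^2}{128kH_m}.$$
Each of these mutations occurs at rate at least $1/(en)$, which gives the claimed drift. □

For unit costs, Theorem 3 says that the population exceeds $8H_m\sqrt{n\,\mathrm{OPT}}$ only for an expected total time of $O(n)$. We turn this into a runtime bound.

THEOREM 4: *For every* SETCOVER *instance with positive integer costs and every initial point, SEMO and global SEMO find an $(\ln m+1)$-approximation in an expected number of*
$$O\Big(n\sqrt{kW\log(mW)}\,\log m+n\,\mathrm{OPT}\log(mW)\log^2m\Big)$$
*steps. If $m$ is polynomial and all costs are at most polylogarithmic in $n$, this is $\tilde O(n^{3/2}k^{1/2})$.*

We first need a bound on time rather than steps. The following lemma combines the invariant of Friedrich et al. (2010) with averaging over the optimal sets, an idea used by Mirzasoleiman et al. (2015) and Crawford (2021).

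LEMMA 3: *Let $0<\eta\le1$. From any population, the expected time until $P$ contains a cover of cost at most $(1+\eta)H_m\mathrm{OPT}$ is $O(n\log W+(n/\eta)\log m)$.*

PROOF: Removing single sets from the cheapest individual shows that its cost $z$ has drift at most $-z/(en)$. So $0^n$ enters the population in expected time $O(n(1+\log W))$.

Put $\lambda=(1+\eta)\mathrm{OPT}$, and call $x$ *good* if $p(x)+\lambda H_{u(x)}\le\lambda H_m$. The point $0^n$ is good, and so is every point that weakly dominates a good one. The least $u$-value of a good individual therefore never increases. Let $x$ attain this value, and suppose $u(x)>0$.

By (4), adding a set $i$ with $c_i\le\lambda g_i(x)/u(x)$ yields a good point. The sets of $C^*$ that violate this condition have total gain at most $u(x)\mathrm{OPT}/\lambda=u(x)/(1+\eta)$. The others thus have total gain at least $\eta u(x)/2$. Hence the least $u$-value of a good individual has drift at most $-\eta u(x)/(2en)$, and multiplicative drift completes the proof. □

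PROOF OF THEOREM 4: Let $\tau$ be the time in Lemma 3 for $\eta=1$, so that $E[\tau]=O(n\log(mW))$. By Theorem 3 and the Cauchy–Schwarz inequality,
$$E\int_0^\tau N_t\,dt\le8H_m\mathrm{OPT}\cdot E[\tau]+\sqrt{E[\tau]\cdot128e\,nkWH_m^2}.$$
This is within the claimed bound.

After time $\tau$, no individual costs more than $2H_m\mathrm{OPT}$, so $N\le2H_m\mathrm{OPT}+1$. The difference $\ln m+1-H_m$ increases with $m$ and exceeds $1/6$ at $m=2$. Lemma 3 with $\eta=1/(6H_m)$ therefore gives an $(\ln m+1)$-approximation after a further expected time of $O(n\log W+n\log^2m)$. By (1), this takes $O(n\,\mathrm{OPT}\log(mW)\log^2m)$ expected steps. □

Beyond the fact that $u$ is monotone and integer-valued, these proofs use only (4). They therefore also apply to integer-valued monotone submodular cover (Wolsey, 1982), with $m=u(0^n)$.

We finally show that the dependence on $k$ cannot be improved by more than logarithmic factors.

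THEOREM 5: *Let $n$ be large and $\ln^2n\le k\le n/\ln^6n$. There is a* SETCOVER *instance with $n$ sets, $O(n)$ elements, positive integer costs of order $O(\log n)$, and optimal covers of $k$ sets, together with an initial point, on which both SEMO and global SEMO need $\Omega(n^{3/2}k^{1/2}/\log^3n)$ expected steps to find an $(\ln m+1)$-approximation.*

PROOF: We construct a ballast instance. With the constants of Lemma 2, put
$$w=\sqrt{n/k},\quad s=\lfloor w/\ln^3n\rfloor\ge1,\quad U=ks,\quad q=\lceil6\ln n/\theta_0\rceil,\quad\rho=\min\{\varphi\theta_0/2,\ 1/20\}.$$
Then $U=\Theta(\sqrt{nk}/\log^3n)$ and $U\le n/\ln^6n$. Besides the elements of the ballast sets, there are $U$ *core elements*, divided into $k$ blocks of size $s$. Every key costs $q$ and contains all ballast elements. There are two kinds of keys:

- For each block, there is one *block key*, whose core elements are that block.
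- For each core element, there are $\lfloor\rho n/U\rfloor$ identical *single keys*, which contain this core element and no other.

Thus $K\le2\rho n\le\min\{\varphi\theta_0n,\ n/10\}$. The remaining sets are ballast sets, split as evenly as possible between costs 1 and 2. The initial point chooses half of the ballast sets of each cost, rounded down, and no key. It is balanced.

Every cover needs at least $k$ keys, and the block keys form a cover. So the optimal covers have $k$ sets, and $(\ln m+1)\mathrm{OPT}=O(k\log^2n)<n/16$. No $(\ln m+1)$-approximation is generated before $\sigma$. With $T=\varepsilon n/8$, it suffices by (1) to prove
$$E\int_0^{\min\{\sigma,T\}}N_t\,dt=\Omega(nU). \tag{6}$$
We first show that the population spans a wide range of costs, and then that this range is well filled.

*Keyed individuals fall behind.* Apply Lemma 2 with $\theta=\theta_0$, stopping when $Z$ reaches $n^2$. With probability $1-O(1/n)$, we have $Z<n^2$ up to and including time $\min\{\sigma,T\}$. In that case, every keyed individual satisfies $b(x)\ge\ell+\gamma a(x)-q/2$ during this period. If it contains $j(x)\ge1$ keys, then
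$$p(x)\ge\ell+\gamma a(x)+q\,j(x)/2. \tag{7}$$
In particular, $p(x)>\ell+1$. With probability $1-o(1)$, therefore, $\sigma>T$ and (7) holds throughout $[0,T]$.

*Block keys are collected slowly.* Cover $[0,T]$ by consecutive windows of length $w$. Fix a window and a value $v\in\{0,\dots,m\}$. Let $Q$ count the flips of block-key bits made during this window in mutations of parents with $|u-v|\le10w$. By (P1), there are at most $21w$ such parents at any time. A mutation of one of them multiplies $2^Q$ by at most $(1+1/n)^k\le1+2k/n$ in expectation. So $2^Q$ has drift at most $(42wk/n)2^Q=(42/w)2^Q$, and $E[2^Q]\le e^{42}$ at the end of the window.

There are $O(n^2)$ choices of the window and of $v$. With probability $1-o(1)$, all these counts are thus at most $Q_0=3\log_2n$. With probability $1-o(1)$, the conclusion of Lemma 1 also holds in every window. Let $\mathcal E$ be the event that these two statements hold, that $\sigma>T$, and that (7) holds on $[0,T]$. Then $\Pr[\mathcal E]=1-o(1)$.

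Assume $\mathcal E$, and consider a chain of mutations between keyed points within one window. A flip changes $u$ by at most $s$ for a block key and by at most 1 otherwise. Suppose that the chain flips more than $Q_0$ block-key bits, and cut it after the mutation at which this first happens. All parents in the remaining chain have $u$-values within $8w+sQ_0\le10w$ of the first parent's value. This contradicts the bound on $Q$.

Now consider the chain leading to a keyed individual $x$ from its most recent plain ancestor. Its first mutation flips at most $Q_0$ block-key bits, again by the bound on $Q$. The rest of the chain meets at most $a(x)/w+2$ windows. Hence $x$ contains at most $Q_0(a(x)/w+3)$ block keys.

It follows that on $\mathcal E$, every individual present during $[0,T]$ satisfies
$$u(x)\le U/2\quad\Longrightarrow\quad p(x)\ge\ell+qU/8. \tag{8}$$
Indeed, an individual with $u(x)\le U/2$ is keyed. If it were cheaper than claimed, (7) would give $j(x)<U/4$ and $a(x)/w<qU/(8\gamma w)=O(k/\log^2n)$. It would then contain $O(k/\log n+\log n)=o(k)$ block keys. So it would cover at most $U/4+o(k)s<U/2$ core elements, a contradiction.

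*The range is well filled.* The number of core elements left uncovered by $x$ is $u'(x)=\min\{u(x),U\}$. Put $V=\lfloor U/2\rfloor$ and $M=p(x_0)+qU=O(n)$. For $V\le v\le U$, define
$$y_v=\min\big(\{M\}\cup\{p(x):x\in P,\ u'(x)\le v\}\big).$$
By (P2), no $y_v$ ever increases. For $V<v\le U$, let $G_v=y_{v-1}-y_v\ge0$, and put $S=\sum_v\max\{G_v-q,0\}$.

If $G_v>0$, then there is an individual of cost $y_v$ with $u'=v$. Thus at most $N$ of the gaps $G_v$ are positive. Moreover, this individual can cover one more core element by adding any of $v\lfloor\rho n/U\rfloor\ge\rho n/4$ single keys. Each such mutation lowers $y_{v-1}$ by at least $\max\{G_v-q,0\}$. So $\sum_vy_v$ has drift at most $-\rho S/(4e)$, whether or not $\mathcal E$ holds. As this sum lies between 0 and $(U+1)M$, we obtain
$$E\int_0^\infty S_t\,dt=O(nU).$$

On $\mathcal E$, we have $y_U=\ell$ and, by (8), $y_V\ge\ell+qU/8$ throughout $[0,T]$. Therefore $qU/8\le\sum_vG_v\le qN+S$. Since $q\to\infty$, we conclude that
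$$E\int_0^{\min\{\sigma,T\}}N_t\,dt\ge\Pr[\mathcal E]\cdot\frac{TU}8-\frac{O(nU)}q=\Omega(nU).$$
This is (6). □

## 5 Conclusions

We have studied how much the population slows down the multi-objective model of a covering problem. A small optimal cover keeps the population small for most of the run, even though the algorithms know nothing about this cover. For polynomially many elements, polylogarithmically bounded integer costs and worst-case initial points, the expected number of steps to reach the ratio $\ln m+1$ is $n^{3/2}k^{1/2}$ in the worst case, up to logarithmic factors, for $\ln^2n\le k\le n/\ln^6n$. The slowdown caused by the population is thus about $\sqrt{nk}$ rather than $n$.

For unit costs, the picture is not yet complete. Our upper bound is tight for global SEMO, up to logarithmic factors, at $\mathrm{OPT}=1$ by Theorem 2 and at $\mathrm{OPT}=n-1$ by the complete graph of Friedrich et al. (2010). We have not shown this for intermediate values, since Theorem 5 uses nonunit costs and a chosen initial point. We also do not know whether SEMO always needs only $\tilde O(n\,\mathrm{OPT})$ steps for unit costs, as it does on the star.
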